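# Risk-Sensitive Routing with Worst-Case Guarantees in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-sensitive traveler in a network with random travel times may want to optimize a non-linear utility while being certain to arrive within a given bound. The optimal policy depends on the time already spent. Known algorithms with guarantees therefore store, at each vertex, a number of values that grows polynomially with the bound or with the length of the route.

We show that polylogarithmically many values suffice, and that they can be computed by polylogarithmically many runs of Dijkstra's algorithm. For every directed network and every monotone loss function, we compute in near-linear time a policy whose expected loss is within a factor $1+\varepsilon$ of the constrained optimum. The worst-case constraint holds on every realization, and no deadline is relaxed. Special cases include expected travel time under a hard bound and stochastic on-time arrival.

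### Categories and Subject Descriptors

I.2 [**ARTIFICIAL INTELLIGENCE**]: Problem Solving, Control Methods, and Search

### General Terms

Algorithms, Theory

### Keywords

Planning, Utility Functions, Stochastic Shortest Paths, Approximation Schemes

## 1. INTRODUCTION

Routing under uncertain travel times is a basic problem in probabilistic planning. Two versions of it are easy: Dijkstra's algorithm minimizes either the expected or the worst-case travel time. Neither describes a traveler who would like to arrive before one deadline and must arrive before another.

Ermon, Gomes, Selman and Vladimirsky [7] model such preferences by maximizing expected utility subject to a worst-case constraint. They prove that an optimal policy needs to remember only the accumulated reward, and they apply this to road networks. The price is that the state space is multiplied by the number of possible accumulated rewards. This leaves a basic question. Is risk-sensitive routing on a large network inherently more expensive than ordinary routing?

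In this paper we show that, at any fixed accuracy, the overhead is only polylogarithmic. The network may contain cycles, the edge distributions are arbitrary finite distributions, and the utility may be discontinuous. The only approximation is in the objective value. This matters because travel times concentrate on long routes, where moving a deadline by one percent can change the probability of meeting it from almost zero to almost one.

The difficulty is that a route may consist of very many edges, each slightly random. Their combined randomness cannot be ignored, and a rounding error cannot be paid at each of them. We proceed in three steps.

1. At a given time resolution, we replace small fluctuations by rare delays with the same mean and variance.
2. We solve the resulting problem by an interpolation scheme whose error at an edge is proportional to the randomness of that edge.
3. We show that a traveler who meets a lot of randomness can save up spare time at almost no loss, and can then switch to a plan computed at a coarser resolution.

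By the third step, only a polylogarithmic amount of randomness needs to be handled at each resolution.

## 2. RELATED WORK

Adaptive routing to maximize the probability of on-time arrival was formulated by Fan, Kalaba and Moore [8]. Faster algorithms and more general risk functions appear in [16, 9]. These methods discretize time uniformly, and their running time grows at least linearly with the number of time steps. The dynamic program of [7], which adds worst-case constraints, is also pseudo-polynomial. So is the algorithm of Bruyère et al. [3] for expected cost under a worst-case bound.

The closest approximation results discretize the objective instead. Hoy and Nikolova [10] obtain routing policies with additive error $\varepsilon$ for general utilities in polynomial time. McMahan [15] gives approximation schemes for finite-horizon MDPs with a constraint, including an almost-sure one, in time polynomial in the horizon. We also index our tables by objective values. Analyses of this kind charge a rounding error at every step, so their tables grow with the number of steps. Ours do not. To our knowledge, no near-linear-time scheme was known for adaptive routing with an unrelaxed deadline, even with additive error, on acyclic networks, and without a worst-case constraint.

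The deterministic counterpart is the restricted shortest path problem. For directed graphs, Ashvinkumar, Bernstein and Karczmarz [2] broke the $\tilde O(mn)$ barrier, and Ashvinkumar [1] recently obtained a near-linear-time approximation. We claim nothing new for that problem. Its solution is a single path with two additive weights, whereas here the solution is a policy and the whole distribution of its cost matters.

Several of our tools are classical. Replacing a process by one with matching local moments is the Markov chain approximation method [13], and Poisson approximation is used for stochastic combinatorial problems in [14]. Lemma 1 is a Lindeberg replacement argument. The envelopes in Section 4.4 are in the spirit of doubling of variables [5], and we smooth one of them as in Krylov's method [12]. The policy in Section 5.1 uses an approximate version of the intertwining construction of [6]. Lemma 5 is related to Chatterjee's method of shifting a random quantity by slightly perturbing its inputs [4].

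## 3. PROBLEM DEFINITION

We are given a directed graph with $n$ vertices, a start $s_0$, and a goal $g$ with no outgoing edges. Each traversal of an edge $e$ costs an independent copy of a positive integer random variable $X_e$, observed after the traversal. The distributions are listed explicitly, and $N$ is the sum of their support sizes. A policy may be randomized and history-dependent.

**Loss Functions.** The total cost must be at most an integer $L\ge1$ on every realization. Subject to this, we minimize the expectation of $\ell(\text{total cost})$, where $\ell:\{0,\dots,L\}\to[1,M]$ is nondecreasing and $M\ge2$. Every monotone utility can be put in this form by an affine transformation (see Section 6).

**Worst-Case Constraints.** Let $d(v)$ be the distance from $v$ to $g$ when every edge takes its largest cost. For $e=(u,v)$ let $\theta_e=\max X_e+d(v)$. The *budget* is $L$ minus the cost incurred so far, and $e$ is *safe* at budget $b$ if $\theta_e\le b$. The constraint is met exactly when only safe edges are used. This is the pruning rule of [7].

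We define the optimal loss $C(v,b)$ for all real $b$. Let $C(g,b)=\ell(\max\{0,L-\lfloor b\rfloor\})$ for $b\ge0$, and $C(g,b)=M$ for $b<0$. For $u\ne g$ let

$$C(u,b)=\min\Big\{M,\ \min_{e=(u,v):\ \theta_e\le b}\mathbb E\,C(v,b-X_e)\Big\}.\tag{1}$$

By backward induction, $C(s_0,L)$ is the constrained optimum over all policies when $d(s_0)\le L$. The function $C(v,\cdot)$ is nonincreasing, takes values in $[1,M]$, and depends only on $\lfloor b\rfloor$.

We allow a policy to *give up* at a charge of $M$. A policy that starts with $b\ge d(v)$ and uses only safe edges preserves this inequality. It can therefore implement giving up by following a worst-case shortest path, which meets the constraint and has loss at most $M$. A policy designed for one budget can also be run with any larger budget, with no greater loss.

THEOREM 1. *Let $0<\varepsilon\le1$ and $d(s_0)\le L$. A deterministic algorithm using*

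$$(N+n\log n)\cdot\operatorname{poly}(1/\varepsilon,\ \log L,\ \log M)$$

*arithmetic operations and evaluations of $\ell$ computes a randomized policy such that:*

*(a) the goal is reached at total cost at most $L$, for every realization of the costs and of the policy's random choices;*

*(b) the expected loss is at most $(1+\varepsilon)\,C(s_0,L)$.*

*The policy uses $\operatorname{poly}(1/\varepsilon,\log L,\log M)$ table entries per vertex.*

Sections 4 and 5 contain the proof.

## 4. PLANNING AT ONE RESOLUTION

### 4.1 Planners and Parameters

Let $H=L+1$ and $R=\lceil\log_2(64HM)\rceil$. Let $Q$ be the least power of two that is at least $2^{21}R^2/\varepsilon$. Set

$$\gamma=2Q^{-18},\quad \delta=\frac{\gamma}{1024Q},\quad \kappa=8Q\delta^2,\quad J=\frac R\kappa,\quad \eta=2^{-R}Q^{-2},\quad \zeta=Me^{-Q}.$$

A *planner with lag $\sigma$ and factor $A\ge1$* consists of a family of policies and a function $F(v,b)\in[1,M]$, defined for $b\le H$, with the following properties.

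- **(P1)** $F(v,\cdot)$ is nonincreasing, is constant on each interval $[i\eta,(i+1)\eta)$ with $i\in\mathbb Z$, and equals $M$ on negative budgets. Moreover $F(g,\cdot)=C(g,\cdot)$.
- **(P2)** The policy for $(v,b)$ uses only safe edges and has expected loss at most $F(v,b)$.
- **(P3)** $F(v,b)\le A\,C(v,b-\sigma)$.

We will halve the lag while increasing the factor only slightly. Fix a planner whose lag $\sigma\in[1,2H]$ is a power of two, and set

$$W=\sigma/16,\qquad w=W/Q,\qquad \rho=wQ^{-6}.$$

These choices give

$$(2H/W)^{1/Q}\le e^{R/Q},\quad (H+1)\zeta\le 1/Q,\quad H\eta/w\le1/Q,\quad M^\gamma\le2.\tag{2}$$

### 4.2 Surrogate Costs

Let $m_e$ be a median of $X_e$ that lies in its support. The *activity* of $e$ is

$$a_e=\mathbb E\min\{(X_e-m_e)^2/\rho^2,\ 1\}.$$

Call an outcome *ordinary* if $|X_e-m_e|\le\rho$. Let $\mu$ and $s$ be the mean and variance of $X_e$ conditional on an ordinary outcome. The *surrogate cost* $\tilde X_e$ keeps all other outcomes, and replaces an ordinary one by

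$$\begin{cases}c_e:=\mu-s/(2\rho)&\text{with probability }4\rho^2/(4\rho^2+s),\\ \mu+2\rho&\text{with probability }s/(4\rho^2+s).\end{cases}$$

This two-point law also has mean $\mu$ and variance $s$.

Let $Z$ be an independent logistic variable of scale $w$. Its distribution function is $\Phi(z)=1/(1+e^{-z/w})$, and its density is $f=\Phi(1-\Phi)/w$. Differentiation gives $f'=f(1-2\Phi)/w$ and $f'''=f'(1-12wf)/w^2$. Hence

$$|f'|\le f/w,\qquad |f'''|\le 2f/w^3,\qquad \mathbb P[Z>W]=\mathbb P[Z<-W]\le e^{-Q}.\tag{3}$$

LEMMA 1. *We have $1\le\tilde X_e\le\max X_e+2\rho$ and $\mathbb P[\tilde X_e\ne c_e]\le a_e$. The densities of $Z-X_e$ and $Z-\tilde X_e$ are everywhere within a factor $1+\gamma a_e$ of each other.*

PROOF. Let $x_0\ge1$ be the least ordinary outcome. Then $s\le\mathbb E[(X_e-x_0)^2\mid\text{ordinary}]\le2\rho(\mu-x_0)$, so $c_e\ge x_0$. This gives the range of $\tilde X_e$.

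Let $p$ be the probability of an outcome that is not ordinary. Then $(1-p)s\le\rho^2(a_e-p)$. It follows that $s\le\rho^2a_e$ and that $\mathbb P[\tilde X_e\ne c_e]\le p+(1-p)s/(4\rho^2)\le a_e$.

The two densities at $z$ are $\mathbb Ef(z+X_e)$ and $\mathbb Ef(z+\tilde X_e)$. It suffices to compare them conditional on an ordinary outcome. Both conditional laws have mean $\mu$, have variance $s$, and are supported within $2\rho$ of $\mu$. So each has third absolute central moment at most $2\rho s$. By Taylor's theorem and (3), the two conditional expectations differ by at most

$$\tfrac43\,\rho s\,w^{-3}e^{2\rho/w}f(z+\mu).$$

Each is at least $e^{-2\rho/w}f(z+\mu)$. Their ratio is therefore at most $1+2(\rho/w)^3a_e=1+\gamma a_e$. □

### 4.3 Table Computation

The *levels* are $y_k=(1+\delta)^k$ for $0\le k\le K$, where $K$ is least with $y_K\ge M$. We compute tables $B_0\ge B_1\ge\dots\ge B_J$ with entries in the lattice $\mathcal B=\eta\mathbb Z\cap[0,H]$. Informally, $B_j(v,k)$ is the budget needed at $v$ to achieve loss $y_k$.

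Let $B_0(v,k)$ be the least $\beta\in\mathcal B$ with $F(v,\beta)\le y_k$, or $H$ if there is none. In particular $B_0(v,K)=0$.

Fix a round $j\ge1$, a level $k$, and a vertex $v$ for which $B_j(v,k)$ is known. We use the new entry at level $k$, and slightly penalized old entries at the other levels:

$$(\tilde y_i,\tilde B_i)=\begin{cases}(y_k,\ B_j(v,k))&i=k,\\ ((1+\kappa)y_i,\ B_{j-1}(v,i))&i\ne k.\end{cases}$$

The $\tilde y_i$ increase strictly, because $\kappa\le\delta/2$. Let $P$ be the piecewise linear function on $[\tilde y_0,\tilde y_K]$ with $P(\tilde y_i)=\tilde B_i$. It need not be monotone. Define the nonincreasing function

$$I(\beta)=\min\big(\{M\}\cup\{y:P(y)\le\beta\}\big).$$

For an edge $e=(u,v)$, let $\Gamma_{j,k}(e)$ be the least $\beta\in\mathcal B$ such that

$$\beta\ge\max\{B_j(v,k),\theta_e\}\quad\text{and}\quad(1+\gamma a_e)\,\mathbb E\,I(\beta-\tilde X_e)\le y_k,\tag{4}$$

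or $\infty$ if there is none. It can be found by binary search.

**Algorithm 1** Table computation at one resolution

> **for** $j=1,\dots,J$ and $k=0,\dots,K$ **do**
>
> 1. Set $B_j(v,k)\leftarrow B_{j-1}(v,k)$ for all $v$, and mark all vertices open.
> 2. While there is an open vertex, close an open $v$ with least $B_j(v,k)$. For each edge $e=(u,v)$ with $\Gamma_{j,k}(e)<B_j(u,k)$, set $B_j(u,k)\leftarrow\Gamma_{j,k}(e)$ and record $e$ for the pair $(u,k)$.

This is Dijkstra's algorithm in the generalized form of [11]. Since $\Gamma_{j,k}(e)\ge B_j(v,k)$, the label of a closed vertex never changes. Therefore

$$B_j(u,k)=\min\Big\{B_{j-1}(u,k),\ \min_{e=(u,v)}\Gamma_{j,k}(e)\Big\}.\tag{5}$$

### 4.4 Upper and Lower Envelopes

Interpolated entries need not be achievable. We instead derive from the tables two functions that satisfy Bellman inequalities in opposite directions.

Both proofs view interpolation as a random choice of level. Given $Y\in[\tilde y_0,\tilde y_K]$, let $i$ be the random index, supported on two consecutive levels, with $\mathbb E\tilde y_i=Y$. Then $\mathbb E\tilde B_i=P(Y)$. Write $q=\mathbb P[i\ne k]$. If $\xi$ is a function of $i$ whose two values differ by at most $2\delta$, then $\operatorname{Var}\xi\le4\delta^2q$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

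$$\ln\mathbb E\,e^{\lambda\xi}\le\lambda\,\mathbb E\xi+4\lambda^2\delta^2q\qquad(|\lambda|\le Q).\tag{6}$$

For $b\le H$, the *upper envelope* is

$$G^+(v,b)=\min\Big\{M,\ \min_{k:\ B_J(v,k)<b}\ y_k\Big(\frac{2H}{b-B_J(v,k)}\Big)^{1/Q}\Big\}.$$

It takes values in $[1,M]$ and equals $M$ for $b\le0$.

LEMMA 2. *Suppose $G^+(u,b)<M$, and let $k$ attain the minimum. If no edge was recorded for $(u,k)$, then $F(u,b)\le G^+(u,b)$. Otherwise the last recorded edge $e=(u,v)$ is safe at $b$, and*

$$(1+\gamma a_e)\,\mathbb E\,G^+(v,b-\tilde X_e)\le G^+(u,b).$$

PROOF. Let $\beta=B_J(u,k)$ and $t=b-\beta\in(0,H]$. If no edge was recorded, then $\beta=B_0(u,k)<H$, so $F(u,b)\le y_k\le G^+(u,b)$.

Otherwise $\beta$ satisfies (4) in some round $j$, and in particular $e$ is safe. Fix an outcome $x$ of $\tilde X_e$ and let $Y=I(\beta-x)$. We claim that

$$G^+(v,b-x)\le Y\,(2H/t)^{1/Q}.\tag{7}$$

This is clear if $Y=M$. Otherwise $P(Y)\le\beta-x$. Take the random index $i$ for $Y$. Since $B_J(v,i)\le\tilde B_i$, the definition of $G^+$ gives

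$$t\le\mathbb E[b-x-B_J(v,i)]\le2H\,G^+(v,b-x)^{-Q}\,\mathbb E\,y_i^Q.$$

By (6), the bound $\ln(1+\kappa)\ge\kappa/2$, and Jensen's inequality,

$$\tfrac1Q\ln\mathbb E\,y_i^Q\le\mathbb E\ln y_i+\kappa q/2\le\mathbb E\ln\tilde y_i\le\ln Y.$$

This proves (7). Averaging (7) over $x$ and applying (4) proves the lemma. □

Let $\omega_j(k)=(4M)^{-\gamma}\,y_k^{1+\gamma}\,e^{-\kappa(J-j)}$. For $b\ge-H$, the *lower envelope* is

$$G^-(v,b)=\max\Big\{1,\ \max_{j,k:\ B_j(v,k)>b}\ \omega_j(k)\Big(\frac{B_j(v,k)-b}{2H}\Big)^{1/Q}\Big\}.$$

For $b<-H$ set $G^-(v,b)=G^-(v,-H)$. The exponent $1+\gamma$ will pay for rare outcomes that have a very large loss.

Since $y_k\le2M$, we have $\omega_j(k)\le2^{-\gamma}y_k\le y_k/(1+\delta)<M$. Thus $G^-(v,\cdot)$ takes values in $[1,M]$. It is nonincreasing and equals $1$ for $b\ge H$.

LEMMA 3. *For $b\le H$ we have $G^-(v,b)\le F(v,b)$. For every $b$ and every edge $e=(u,v)$ that is safe at $b$,*

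$$(1-9\gamma a_e)\,G^-(u,b)\le\mathbb E\,G^-(v,b-\eta-\tilde X_e).$$

PROOF. The first claim is clear for $b<0$. For $b\ge0$, the inequality $B_j(v,k)>b$ implies $B_0(v,k)>b$. Then (P1) gives $F(v,b)>y_k\ge\omega_j(k)$, and the first claim follows.

For the second claim we may assume $G^-(u,b)>1$. Let $(j,k)$ attain the maximum, and put $t=B_j(u,k)-b\in(0,H]$. Since $\omega_0(k)\le Me^{-R}<1$, we have $j\ge1$.

If $B_j(u,k)\le B_j(v,k)$, then $G^-(u,b)\le G^-(v,b)$, and the claim follows by monotonicity. Otherwise the lattice point $\beta=B_j(u,k)-\eta$ satisfies the first condition in (4). By (5), it violates the second. Hence the random variable $r=I(\beta-\tilde X_e)/y_k$ satisfies

$$\Delta:=\mathbb E\,r-1\ge-\gamma a_e.\tag{8}$$

*One outcome.* Fix an outcome $x$, and let $Y=I(\beta-x)$, $r=Y/y_k$ and $b'=b-\eta-x$. Then $\beta-x-b'=t$. By safety and Lemma 1, $b'\ge-\eta-2\rho\ge-H$. We show that

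$$\frac{G^-(v,b')}{G^-(u,b)}\ge r^{1+\gamma}-\frac\gamma2|r-1|.\tag{9}$$

If $Y=\tilde y_0$, then $G^-(u,b)\,r^{1+\gamma}\le(4M)^{-\gamma}(1+\kappa)^2\le1$, so (9) holds.

Otherwise $P>\beta-x$ on $[\tilde y_0,Y)$, and by continuity $P(Y)\ge\beta-x$. Take the random index $i$ for $Y$. Put $\tilde\omega_i=\omega_j(k)$ if $i=k$, and $\tilde\omega_i=\omega_{j-1}(i)$ otherwise. The definition of $G^-$ gives

$$t\le\mathbb E[\tilde B_i-b']\le2H\,G^-(v,b')^Q\,\mathbb E\,\tilde\omega_i^{-Q}.\tag{10}$$

By (6) with $\lambda=1$ and $\xi=\ln\tilde y_i$,

$$\mathbb E\ln y_i\ge\mathbb E\ln\tilde y_i-\kappa q\ge\ln Y-\tfrac32\kappa q.$$

By (6) with $\lambda=-Q$ and $\xi=\ln\tilde\omega_i$,

$$\begin{aligned}-\tfrac1Q\ln\mathbb E\,\tilde\omega_i^{-Q}&\ge\ln\omega_j(k)+(1+\gamma)(\mathbb E\ln y_i-\ln y_k)-\tfrac32\kappa q\\&\ge\ln\omega_j(k)+(1+\gamma)\ln r-4\kappa q.\end{aligned}$$

Together with (10) and $r^\gamma\le M^\gamma\le2$, this shows that the left side of (9) is at least

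$$r^{1+\gamma}e^{-4\kappa q}\ge r^{1+\gamma}-8\kappa qr.$$

The indices other than $k$ in the support of $i$ lie on one side of $k$, and each has $|\tilde y_i-y_k|\ge\delta y_k/4$. So $q\le4|r-1|/\delta$, and $qr\le q+|r-1|\le5|r-1|/\delta$. Since $40\kappa/\delta=320Q\delta\le\gamma/2$, inequality (9) follows.

*Averaging.* For every $r>0$,

$$r^{1+\gamma}\ge r+\gamma r\ln r\ge r+\gamma(r-1)+\gamma(r-8)^+.$$

By Lemma 1, $r$ is constant outside an event of probability at most $a_e$. If the constant is at least $1$, then $\mathbb E(1-r)^+\le a_e$. If it is less than $1$, then $\mathbb E(r-1)^+\le7a_e+\mathbb E(r-8)^+$. In both cases

$$\mathbb E|r-1|=|\Delta|+2\min\{\mathbb E(r-1)^+,\mathbb E(1-r)^+\}\le|\Delta|+14a_e+2\,\mathbb E(r-8)^+.$$

The expectation of the right side of (9) is therefore at least $1+(1+\gamma)\Delta-\gamma|\Delta|/2-7\gamma a_e$. By (8), this is at least $1-9\gamma a_e$. □

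## 5. REMOVING THE LAG

### 5.1 Executing the Table

Lemma 2 concerns surrogate costs, but the traveler observes real ones. The policy converts one into the other by means of a hidden reserve $Z$.

LEMMA 4. *For each $v$ and $b\le H$ there is a policy, determined by the tables and the given planner, that uses only safe edges and has expected loss at most $e^{1/Q}\,G^+(v,b-2W)$.*

PROOF. Set $\beta=b-2W$ and draw $Z$ with density $f$. Give up if $Z>W$. Otherwise repeat the following at the current vertex $u$.

1. If $Z<-W$ or $G^+(u,\beta)=M$, give up.
2. If Lemma 2 supplies no edge at $(u,\beta)$, switch to the given planner's policy for $(u,\beta)$.
3. Otherwise traverse the supplied edge $e$, observe $X_e$, and put $S=Z-X_e$. Draw $x$ with probability proportional to $\mathbb P[\tilde X_e=x]\,f(S+x)$. Replace $(\beta,Z)$ by $(\beta-x,\ S+x)$.

Step 3 decreases $\beta+Z$ by exactly $X_e$. So the true budget is always at least $\beta+W+Z$, and it is at least $\beta$ whenever step 2 or 3 is executed. Hence every edge used is safe.

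Charge $M$ for giving up and $F(u,\beta)$ for switching. Let $\Lambda(u,\beta)$ be the expected charge when the loop starts at $(u,\beta)$ with $Z$ of density $f$. We prove by induction on $\lceil\beta\rceil$ that

$$\Lambda(u,\beta)\le(1+\zeta)^{\max\{\lceil\beta\rceil,0\}}\,G^+(u,\beta).$$

This is clear when $G^+(u,\beta)=M$, which includes all $\beta\le0$. In the other cases, the event $Z<-W$ contributes at most $\zeta\le\zeta\,G^+(u,\beta)$. If step 2 applies, the bound now follows from Lemma 2.

Suppose step 3 applies, with $e=(u,u')$. The expected charge after the traversal is a nonnegative function of $S$. If $S$ had the law of $Z-\tilde X_e$, then by Bayes' rule $x$ and $S+x$ would be independent, with the laws of $\tilde X_e$ and $Z$. So Lemma 1 gives

$$\Lambda(u,\beta)\le\zeta+(1+\gamma a_e)\,\mathbb E\,\Lambda(u',\beta-\tilde X_e).$$

Since $\tilde X_e\ge1$, Lemma 2 completes the induction.

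The initial test adds at most $\zeta$ to the charge. Finally, $(1+\zeta)^{H+1}\le e^{1/Q}$ by (2). □

### 5.2 Turning Randomness into Slack

The error in Lemma 3 is proportional to activity, and the total activity of an optimal route may be very large. The next lemma shows that this does no harm.

The idea is to follow the optimal policy while occasionally reporting to it a larger cost than the one observed, and to save the difference. The savings are of first order in the reporting probability, while the damage is of second order. Once $\sigma$ has been saved, a planner with lag $\sigma$ is good enough. This policy appears only in the analysis.

LEMMA 5. *Let $D(v,b)>0$ be nonincreasing in $b\in\mathbb R$, and let $A'>0$ and $\chi\ge0$. Suppose that*

*(i) $D(u,b)\le e^{20\gamma a_e+\chi}\,\mathbb E\,D(v,b-X_e)$ whenever $e=(u,v)$ is safe at $b$;*

*(ii) $D(v,b)\le A'C(v,b-\sigma)$ and $D(g,b)\le A'C(g,b)$ for all $v$ and $b$.*

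*Then $D(v,b)\le A'M^{1/Q}e^{2/Q+\chi b}\,C(v,b)$ for all $v$ and all $b\ge0$.*

PROOF. We prove that, for all $u$, all $b$, and all savings $z\in[0,2\sigma]$,

$$D(u,b+z)\le A'M^{1/Q}\,C(u,b)^{1-1/Q}\exp\Big(\frac{2\sigma-z}{Q\sigma}+\chi b^+\Big).\tag{11}$$

The lemma is the case $z=0$, since $C\ge1$.

We have $M^{1/Q}C^{1-1/Q}\ge C$. So (ii) gives (11) if $z\ge\sigma$, if $u=g$, or if $C(u,b)=M$. These cases cover all $b<1$. In the remaining cases we use induction on $\lfloor b\rfloor$. Let $e=(u,v)$ attain the minimum in (1), and let $X,X'$ be independent copies of $X_e$. Define

$$h(x,x')=\min\{(x'-x)^+/\rho,\ 1\},\qquad\tau=\frac{\rho}{Q\sigma}=\frac{Q^{-8}}{16},\qquad\nu=\frac{\tau}{8Q}.$$

Given $X$ and $X'$, set $(X^*,z^*)=(X',\,z+\rho h(X,X'))$ with probability $\nu h(X,X')$. Otherwise set $(X^*,z^*)=(X,z)$. In either case,

$$b+z-X\ge(b-X^*)+z^*,\qquad 0\le b-X^*\le b-1,\qquad z^*\le2\sigma.$$

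Apply (i) at budget $b+z$, then monotonicity, and then the induction hypothesis at $(v,b-X^*,z^*)$. This reduces (11) to

$$\mathbb E\big[C(v,b-X^*)^{1-1/Q}e^{-(z^*-z)/(Q\sigma)}\big]\le e^{-20\gamma a_e}\,C(u,b)^{1-1/Q}.\tag{12}$$

Exchange $X$ and $X'$ in the term where $X'$ is reported. The left side of (12) becomes $\mathbb E[C(v,b-X)^{1-1/Q}\phi(X)]$, where

$$\phi(x)=1-\nu\,\mathbb E\,h(x,X')+\nu\,\mathbb E\big[h(X',x)\,e^{-\tau h(X',x)}\big].$$

By Hölder's inequality, this is at most $C(u,b)^{1-1/Q}\,(\mathbb E\,\phi(X)^Q)^{1/Q}$.

Let $\alpha=\mathbb E\,h(X,X')^2=\frac12\mathbb E\min\{(X-X')^2/\rho^2,1\}$. Given $X$, with probability at least $1/2$ the median lies weakly between $X$ and $X'$. So $\alpha\ge a_e/4$.

Since $1-e^{-\tau h}\ge\tau h/2$, we have $\mathbb E\phi(X)\le1-\nu\tau\alpha/2$. Also $|\phi-1|\le\nu\le1/Q$, and

$$(\phi(x)-1)^2\le\nu^2\,\mathbb E\big[h(x,X')^2+h(X',x)^2\big].$$

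Thus $\mathbb E(\phi(X)-1)^2\le2\nu^2\alpha$. Using $\phi^Q\le e^{Q(\phi-1)}\le1+Q(\phi-1)+Q^2(\phi-1)^2$, we obtain

$$\tfrac1Q\ln\mathbb E\,\phi(X)^Q\le-\frac{\nu\tau\alpha}2+2Q\nu^2\alpha=-\frac{\tau^2\alpha}{32Q}\le-2^{-15}Q^{-17}a_e.$$

As $Q\ge2^{21}$, this is at most $-40Q^{-18}a_e=-20\gamma a_e$. This proves (12). □

The parameters can be made compatible because the gain in this lemma is quadratic in $\rho$, whereas the error in Lemma 1 is cubic.

### 5.3 Halving the Lag

LEMMA 6. *The tables of Algorithm 1 yield a planner with lag $\sigma/2$ and factor $Ae^{7R/Q}$.*

PROOF. Set $F'(g,\cdot)=C(g,\cdot)$. For $v\ne g$ and $b\le H$, set

$$F'(v,b)=\min\Big\{M,\ \min_{k:\ B_J(v,k)\le b-3W}(1+3R/Q)\,y_k\Big\}.$$

Property (P1) holds because $3W\in\eta\mathbb Z$.

If $B_J(v,k)\le b-3W$, then $G^+(v,b-2W)\le e^{R/Q}y_k$ by (2). Since $e^{(R+1)/Q}\le1+3R/Q$, Lemma 4 gives (P2).

For (P3), define $D(v,b)=\mathbb E\,G^-(v,b+W+Z)$, which lies in $[1,M]$. Let $e=(u,v)$ be safe at $b$. Then $e$ is also safe at $b+W+Z$, unless $Z<-W$. By Lemma 3,

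$$D(u,b)\le\zeta+(1-9\gamma a_e)^{-1}\,\mathbb E\,G^-(v,\,b+W+Z-\eta-\tilde X_e).$$

Replacing $\tilde X_e$ by $X_e$ costs a factor $1+\gamma a_e$, by Lemma 1. Removing the shift $\eta$ costs a factor $e^{\eta/w}$, by (3). Since $D\ge1$, hypothesis (i) of Lemma 5 holds with $\chi=\zeta+\eta/w$.

We also have $D(v,b)\le\zeta+G^-(v,b)\le(1+\zeta)G^-(v,b)$. Recall that $G^-\le F$ for $b\le H$, and $G^-=1$ for $b\ge H$. So (P1) and (P3) for $F$ give hypothesis (ii), with $A'=(1+\zeta)A$. By Lemma 5 and (2),

$$D(v,b)\le Ae^{(R+4)/Q}\,C(v,b)\qquad(0\le b\le H).\tag{13}$$

Fix $b\ge0$, and let $k$ be least with $B_J(v,k)\le b+3W$. It exists because $B_J(v,K)=0$. If $k\ge1$, then the term $(J,k-1)$ in the definition of $G^-$ gives

$$y_k\le(1+\delta)(4M)^\gamma(2H/W)^{1/Q}\,G^-(v,b+2W)\le e^{2R/Q}\,G^-(v,b+2W).$$

For $k=0$ this bound is trivial. By (3), $G^-(v,b+2W)\le D(v,b)/(1-e^{-Q})\le e^{1/Q}D(v,b)$. Combining these bounds with (13), for $v\ne g$ and $b+6W\le H$ we get

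$$F'(v,b+6W)\le Ae^{(6R+5)/Q}\,C(v,b)\le Ae^{7R/Q}\,C(v,b).$$

Since $6W\le\sigma/2$, this proves (P3) at budgets of at least $\sigma/2$. At smaller budgets (P3) holds because $C=M$ on negative budgets. At $g$ it holds by monotonicity. □

PROOF OF THEOREM 1. Let $\sigma$ be the least power of two greater than $H$. The policy that stops at $g$ and gives up elsewhere is a planner with lag $\sigma$ and factor $1$. After at most $R$ applications of Lemma 6, the lag is $1/2$ and the factor is at most $e^{7R^2/Q}\le1+\varepsilon$.

Run the resulting policy for $(s_0,L+1/2)$. By (P2) and (P3), its expected loss is at most $(1+\varepsilon)C(s_0,L)$. All costs and all finite thresholds $\theta_e$ are integers, so the extra half unit changes neither the safe edges nor the loss. This proves (a) and (b).

One shortest path computation gives the $\theta_e$. At each resolution, Algorithm 1 makes $J(K+1)$ runs of Dijkstra's algorithm, where $K=O(RQ^{19})$ and $J=O(RQ^{37})$. A run evaluates $\Gamma_{j,k}(e)$ once for each edge, and takes $O(n\log n+NK\log(H/\eta))$ operations. The total is $O((N+n\log n)\,Q^{80})$.

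The policy needs only $B_J$ and the last recorded edges at each resolution. This is $O(RK)$ entries per vertex. □

All table entries lie on the lattice $\mathcal B$, so precision does not grow along paths. If the probabilities of each edge are given over a common denominator, every number used in planning has bit length polynomial in $Q$ and in the bit length of the longest input number. During execution the policy remembers the resolution, $\beta$ and $Z$. Each step takes $O(RK+|\operatorname{supp}X_e|)$ real operations, counting powers, exponentials and random draws.

## 6. UTILITY FUNCTIONS FOR ROAD NETWORKS

Theorem 1 covers all the constrained criteria used for road networks in [7]. Here $\tilde O$ hides factors polynomial in $1/\varepsilon$, $\log L$ and $\log n$.

COROLLARY 1. *Subject to a sure bound $L\ge d(s_0)$ on the travel time, one can compute:*

*(a) in time $\tilde O(N+n)$, a policy whose expected travel time is within a factor $1+\varepsilon$ of optimal;*

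*(b) for a deadline $T$ and $0<p_0\le1/2$, in time $\tilde O(N+n)\cdot\operatorname{polylog}(1/p_0)$, a policy that is late with probability at most $(1+\varepsilon)p^*+p_0$, where $p^*$ is the optimum;*

*(c) for any utility $U$ with values in $[0,1]$ that is nonincreasing in the travel time, in time $\tilde O(N+n)$, a policy whose expected utility is within $\varepsilon$ of optimal.*

PROOF. For (a), take $\ell(c)=\max\{c,1\}$. For (b), take $\ell(c)=1+\mathbf 1[c>T]/p_0$. For (c), take $\ell=2-U$ and accuracy $\varepsilon/2$. □

Part (c) includes soft deadlines and, after normalization, exponential utilities. In part (b) the dependence on $p_0$ is polylogarithmic, so very small probabilities of lateness are approximated in relative terms.

The classical on-time arrival problem [8], which has no hard bound, is a special case of (b). Cap all costs at $T+1$, add an edge of cost $T+1$ from every other vertex to $g$, and take $L=3T+2$. Every edge is then safe until the deadline has been missed, and any route that uses an added edge is late.

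## 7. CONCLUSIONS

We showed that routing with an arbitrary monotone utility and an exact worst-case guarantee admits a near-linear-time approximation scheme. At any fixed accuracy, keeping track of the accumulated cost adds only a polylogarithmic factor to the time and space of ordinary routing.

The result is asymptotic. We did not optimize the exponents, and with the stated parameters the algorithm is not practical. The proof also uses the fact that choosing an edge determines the next vertex, so that all the randomness lies in the costs and can be turned into slack. We leave open whether the overhead is polylogarithmic for general Markov Decision Processes.
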